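# Minimax Theorems without Convex Hulls for Cone-Convex-Like Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a minimax equality for compact-valued mappings on a product of compact spaces, with values ordered by a closed convex pointed cone with interior. The mapping is assumed to be upper semicontinuous, lower semicontinuous and above-convex-like in the first variable, and above-concave-like in the second. As a consequence, the convex hull can be deleted from the minimax theorem of Lin, Ansari, and Lai. For single-valued mappings this holds under their hypotheses. For set-valued mappings their statement is false, and we prove the stronger conclusion after correcting two hypotheses. A version with a closure needs no topology in the first variable if the range is relatively compact. For convex-valued mappings we also obtain saddle values below the maximin values.

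## 1. Introduction

The minimax theorem of Fan [1] and its refinement by König [2] need no linear structure on the strategy sets. For payoffs ordered by a cone $C$, the minimax equality is usually replaced by an inclusion between extremal points of

$$A_F=\bigcup_{y\in Y}\operatorname{Min}_wF(X,y),\qquad B_F=\bigcup_{x\in X}\operatorname{Max}_wF(x,Y).$$

Such inclusions go back to Nieuwenhuis [3] and Ferro [4, 5], and were extended to set-valued mappings in [6–8]. The closest result to ours is that of Lin, Ansari, and Lai [9, Theorem 4.5]. For semicontinuous convex-like and concave-like mappings on compact sets, it asserts that

$$\operatorname{Max}A_F\subset \operatorname{Min}_wF(X,y)+C\quad\text{for every }y\in Y \tag{1.1}$$

implies

$$\operatorname{Max}A_F\subset\operatorname{Min}(\operatorname{co}B_F)+C. \tag{1.2}$$

The convex hull comes from a separation argument, and its points need not be payoffs. The natural conclusion is

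$$\operatorname{Max}A_F\subset\operatorname{Min}B_F+C. \tag{1.3}$$

This has been obtained on convex sets under proper quasi-concavity [4, 7] and for mappings of special form [10]; see also Remark 4.6. Later work treats scalar set-valued mappings on nonconvex domains [11], several mappings at once [12, 13], and transfer convexity [14]. To our knowledge, (1.3) has not been proved under convex-like and concave-like assumptions.

In this paper, we derive (1.3) from a minimax equality (Theorem 4.4). For a continuous single-valued convex-like and concave-like mapping $f$ on compact spaces, which is the single-valued setting of [9], the equality reads

$$\bigcap_{y\in Y}\bigl(f(X,y)+C\bigr)=\bigcap_{\xi\in C^*}\Bigl(\bigcup_{x\in X}\operatorname{Max}_\xi f(x,Y)+C\Bigr), \tag{1.4}$$

where $\operatorname{Max}_\xi$ denotes the set of maximizers of the positive functional $\xi$. The left side consists of the points $v$ for which $v-C$ satisfies Blackwell's condition [15], and it serves as the maximin value of a vector matrix game in [16]. Thus (1.1) is necessary and sufficient for each maximin value to dominate the payoff of a best reply, for every prescribed $\xi$.

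For set-valued mappings, [9, Theorem 4.5] is false as stated. We replace its below-concave-likeness by above-concave-likeness and strengthen (1.1). Example 3.3 shows that neither change suffices alone. For single-valued mappings, both changes leave the hypotheses as they were.

Section 2 collects the tools. Section 3 fixes the convexity notions and proves the lemma that replaces separation. Section 4 contains the minimax theorems and examples, and Section 5 treats saddle points.

## 2. Preliminaries

All topological spaces are Hausdorff, $X$ and $Y$ are nonempty sets, and **all set-valued mappings into $Z$ have nonempty compact values**. Here $Z\neq\{0\}$ is a real topological vector space, ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\ne\emptyset$. Fix $e\in\operatorname{int}C$ and put

$$C^*=\{\xi\in Z^*:\xi\ge0\text{ on }C\},\qquad D=\{\xi\in C^*:\xi(e)=1\}.$$

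Nonzero elements of $C^*$ are positive on $\operatorname{int}C$. By separation, $z\in C$ if and only if $\xi(z)\ge0$ for all $\xi\in D$. The elements of $D$ are bounded by $1$ on the neighborhood $U=(e-C)\cap(C-e)$ of zero. Hence $D$ is weak\* compact, and on $D$ weak\* convergence is uniform convergence on compact sets.

**Definition 2.1** (see [4, 9]). Let $S\subset Z$. A point $z\in S$ belongs to $\operatorname{Max}S$ if $S\cap(z+C)=\{z\}$, and to $\operatorname{Max}_wS$ if $S\cap(z+\operatorname{int}C)=\emptyset$. The sets $\operatorname{Min}S$ and $\operatorname{Min}_wS$ are defined with $-C$ in place of $C$. For nonempty compact $S$ and $\xi\in C^*$, put

$$\sigma(S,\xi)=\max\xi(S),\qquad \operatorname{Max}_\xi S=\{z\in S:\xi(z)=\sigma(S,\xi)\}.$$

Note that $\operatorname{Max}_\xi S\subset\operatorname{Max}_wS$ for $\xi\neq0$.

**Lemma 2.2** (see [4]). *If $S$ is nonempty and compact, then $S\subset\operatorname{Max}S-C$ and $S\subset\operatorname{Min}S+C$.*

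Semicontinuity is meant in the usual sense of open sets. A mapping $F:X\times Y\rightrightarrows Z$ is called semicontinuous *on $X$* if each $F(\cdot,y)$ is so, and similarly *on $Y$*. We use the following standard facts.

- An upper semicontinuous mapping on a compact space has compact graph.
- If $G$ is upper (lower) semicontinuous, so is $\sigma(G(\cdot),\xi)$.
- If $Y$ is compact and $F$ is upper semicontinuous on $X\times Y$ and lower semicontinuous on $X$, then $x\mapsto F(x,Y)$ is continuous [9, Lemma 2.4].

**Lemma 2.3.** *(a) If $X$ is compact and $G:X\rightrightarrows Z$ is continuous, then $\bigcup_x\operatorname{Max}_wG(x)$ is compact.*

*(b) For every nonempty compact $P\subset Z$ there is $\xi\in D$ such that $\operatorname{Max}_\xi S\subset\operatorname{Max}S$ for all nonempty compact $S\subset P$.*

*Proof.* (a) Suppose that $z,z'\in G(x)$ and $z'-z\in\operatorname{int}C$. Choose neighborhoods $N$ of $z$ and $N'$ of $z'$ with $N'-N\subset\operatorname{int}C$. For $x'$ near $x$, the set $G(x')$ meets $N'$, so $\operatorname{Max}_wG(x')$ misses $N$. Thus the graph of $\operatorname{Max}_wG$ is closed in the compact graph of $G$.

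(b) The restrictions to $P$ of the elements of $D$ form a compact set in the uniform metric. Choose $\xi_k\in D$ whose restrictions are dense in it, and put $\xi=\sum_{k\ge1}2^{-k}\xi_k$. This functional is bounded on $U$, so it belongs to $D$. Let $a,b\in P$ and $b-a\in C\setminus\{0\}$. Since $a-b\notin C$, some element of $D$ is positive at $b-a$, and hence so is some $\xi_k$. Therefore $\xi(b)>\xi(a)$. □

**Theorem 2.4** (König [2], Terkelsen [17]). *Let $h:X\times Y\to\mathbb R$. Suppose that for all $y_1,y_2$ there is $y'$ with $h(\cdot,y')\ge\frac12h(\cdot,y_1)+\frac12h(\cdot,y_2)$. Then $\inf_x\sup_yh=\sup_y\inf_xh$ in each of the following cases.*

*(a) $Y$ is compact, each $h(x,\cdot)$ is upper semicontinuous, and for all $x_1,x_2$ there is $x'$ with $h(x',\cdot)\le\frac12h(x_1,\cdot)+\frac12h(x_2,\cdot)$.*

*(b) $X$ is compact and connected, and all finite intersections of sets $\{x:h(x,y)\le\alpha\}$ are closed and connected (possibly empty).*

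Let $\Delta=\{p\in\mathbb R^n_+:\sum_ip_i=1\}$.

**Theorem 2.5** (Gale–Nikaido–Debreu lemma, see [18]). *Let $\Phi:\Delta\rightrightarrows\mathbb R^n$ have nonempty convex values and compact graph. If $\langle p,w\rangle\le\delta$ whenever $w\in\Phi(p)$, then there are $p\in\Delta$ and $w\in\Phi(p)$ with $w_i\le\delta$ for all $i$.*

## 3. Cone-Convexities

We use the terminology of [9], but require the convex-like and concave-like conditions only for the weight $\frac12$.

**Definition 3.1.** A mapping $F:X\times Y\rightrightarrows Z$ is said to be

(a) *above-$C$-convex-like on $X$* if for all $x_1,x_2\in X$ there is $x'\in X$ such that
$$F(x',y)\subset\tfrac12F(x_1,y)+\tfrac12F(x_2,y)-C\quad\text{for all }y\in Y;$$

(b) *above-$C$-concave-like on $Y$* if for all $y_1,y_2\in Y$ there is $y'\in Y$ such that
$$\tfrac12F(x,y_1)+\tfrac12F(x,y_2)\subset F(x,y')-C\quad\text{for all }x\in X;$$

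(c) *below-$C$-concave-like on $Y$* if (b) holds with its inclusion replaced by $F(x,y')\subset\frac12F(x,y_1)+\frac12F(x,y_2)+C$;

(d) *above-naturally $C$-quasi-convex on $X$*, for $X$ a convex subset of a topological vector space, if for all $x_1,x_2\in X$, $y\in Y$, and $\lambda\in[0,1]$,
$$F(\lambda x_1+(1-\lambda)x_2,y)\subset\operatorname{co}\bigl(F(x_1,y)\cup F(x_2,y)\bigr)-C.$$

For $G:X\rightrightarrows Z$, conditions (a) and (d) are read with $Y$ a singleton.

*Remark 3.2.* As in Fan's theorem, $x'$ is independent of $y$, and $y'$ is independent of $x$. The proofs in [9] use the same convention; see (4.19) there. For single-valued mappings, (b) and (c) coincide.

*Example 3.3.* Let $X=Y=[0,1]$, $Z=\mathbb R$, and $C=\mathbb R_+$.

(a) The constant mapping $F\equiv[0,1]$ satisfies all the conditions of Definition 3.1, as well as (1.1). However, $A_F=\{0\}$ and $B_F=\{1\}$. Hence Theorems 4.1 and 4.5 of [9] fail. The error is in (4.14) of that paper, where an arbitrary element of $F(x,y_i)$ is treated as an upper bound of this set.

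(b) The mapping $F(x,y)=[0,(x-y)^2]$ is continuous, above-$C$-convex-like on $X$, and below-$C$-concave-like on $Y$. Here $A_F=\{0\}$ and $F(y,y)=\{0\}$. So for every $y$ an entire value of $F(\cdot,y)$ lies below the maximin value. Nevertheless $\min B_F=\frac14$, and (1.2) fails.

**Proposition 3.4.** *Let $Y$ be compact, let $F$ be upper semicontinuous on $Y$, and put $G(x)=F(x,Y)$. If $F$ satisfies (a) or (d) of Definition 3.1, so does $G$. If $F$ satisfies (b), then each $G(x)-C$ is convex.*

*Proof.* The sets $G(x)$ are compact. The first assertion follows by taking unions over $y$. Under (b), the closed set $G(x)-C$ contains the midpoint of any two of its points, so it is convex. □

For $G:X\rightrightarrows Z$, define

$$W(G)=\Bigl\{v\in Z:\inf_{x\in X}\sigma(G(x),\xi)\le\xi(v)\text{ for all }\xi\in C^*\Bigr\}.$$

We call $G$ *admissible* if one of the following holds.

(A) $G$ is above-$C$-convex-like on $X$, and $G(X)$ is relatively compact.

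(B) $X$ is compact and convex, and $G$ is continuous and above-naturally $C$-quasi-convex.

In case (A), the point $x'$ of Definition 3.1 need not depend continuously on anything. Continuous dependence is sometimes assumed in order to apply fixed-point theorems [19]. We instead obtain continuity of support functions by a strictly convex regularization, a familiar device in the study of efficient sets (compare [20]).

**Lemma 3.5.** *Let $G$ be admissible and $v\in W(G)$. Let $\xi\in C^*$, let $\Xi\subset C^*$ be finite, and let $\varepsilon>0$. Then there are $x\in X$ and $u\in\operatorname{co}G(x)$ such that*

$$\xi(u)\ge\sigma(G(x),\xi)-\varepsilon,\qquad \eta(u)\le\eta(v)+\varepsilon\quad(\eta\in\Xi). \tag{3.1}$$

*Proof.* Write $\xi_1=\xi$ and $\Xi=\{\xi_2,\dots,\xi_n\}$. Put

$$Tz=\bigl(\xi_i(z-v)\bigr)_{i=1}^n,\qquad K(x)=\operatorname{co}T(G(x))=T(\operatorname{co}G(x)).$$

The sets $K(x)$ are compact and convex, and they lie in a cube $[-R,R]^n$ with $R>0$. Let $\mathcal K$ be the closure of $\{K(x):x\in X\}$ in the Hausdorff metric of the maximum norm. By Blaschke's selection theorem, $\mathcal K$ is a compact family of compact convex sets.

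For $K\in\mathcal K$ and $p\in\Delta$, let $s_K(p)=\max_{w\in K}\langle p,w\rangle$. The map $K\mapsto s_K$ is continuous for the uniform norm on $\Delta$. With $\xi_p=\sum_ip_i\xi_i$, we have

$$s_{K(x)}(p)=\sigma(G(x),\xi_p)-\xi_p(v),\qquad\text{so that}\qquad \inf_xs_{K(x)}(p)\le0. \tag{3.2}$$

*Step 1. For every $\delta>0$ there are $K_p\in\mathcal K$, $p\in\Delta$, such that $s_{K_p}(p)\le\delta$ and $p\mapsto s_{K_p}$ is continuous for the uniform norm.*

Assume (A). For $K_1,K_2\in\mathcal K$ there is $K\in\mathcal K$ with

$$s_K\le\tfrac12s_{K_1}+\tfrac12s_{K_2}\quad\text{on }\Delta. \tag{3.3}$$

Indeed, this holds for sets of the form $K(x)$ by Definition 3.1(a), and it extends to $\mathcal K$ by compactness. Take a probability measure $\mu$ on $\Delta$ with full support, and define

$$J(p,K)=s_K(p)+\frac{\delta}{4R^2}\int_\Delta(s_K+R)^2\,d\mu.$$

Let $K_p$ minimize the continuous function $J(p,\cdot)$ on $\mathcal K$. The second term of $J$ lies in $[0,\delta]$, so (3.2) gives $s_{K_p}(p)\le\delta$.

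Suppose that $K_1,K_2$ are two minimizers, and choose $K$ as in (3.3). Since $s_K+R\ge0$,

$$J(p,K)\le\tfrac12J(p,K_1)+\tfrac12J(p,K_2)-\frac{\delta}{16R^2}\int_\Delta(s_{K_1}-s_{K_2})^2\,d\mu.$$

Hence $s_{K_1}=s_{K_2}$ on $\Delta$. If $p_k\to p$, then every cluster point of $(K_{p_k})$ minimizes $J(p,\cdot)$. By compactness, $s_{K_{p_k}}\to s_{K_p}$ uniformly.

Assume (B). By (3.2), finitely many open sets $\{p:s_{K(x_j)}(p)<\delta\}$ cover $\Delta$. Take a subordinate partition of unity $(\alpha_j)$, and put $K_p=K(\sum_j\alpha_j(p)x_j)$. Since $\sigma(G(\cdot),\xi_p)$ is quasi-convex, $s_{K_p}(p)<\delta$. For each $r\in\Delta$, the function $p\mapsto s_{K_p}(r)$ is continuous. The functions $s_K$ have a common Lipschitz constant, so continuity in the uniform norm follows.

*Step 2. Let $q\in\Delta$ have positive coordinates, and let $\delta>0$. There are $K\in\mathcal K$ and $w\in K$ with $\langle q,w\rangle=s_K(q)$ and $w_i\le\delta$ for all $i$.*

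Let $\Phi(p)$ be the set of maximizers of $\langle q,\cdot\rangle$ on $K_p$. It is nonempty and convex. Because $q$ is strictly positive, it is also the set of maximizers on the closed convex set $K_p-\mathbb R^n_+$. Therefore

$$\Phi(p)=\{w\in\mathbb R^n:\langle r,w\rangle\le s_{K_p}(r)\text{ for all }r\in\Delta,\ \langle q,w\rangle=s_{K_p}(q)\}.$$

By Step 1, the graph of $\Phi$ is closed, and it is bounded. Also $\langle p,w\rangle\le s_{K_p}(p)\le\delta$ for $w\in\Phi(p)$. Theorem 2.5 gives the claim.

*Step 3.* Let $\delta\to0$ and $q\to(1,0,\dots,0)$. By compactness, there are $K\in\mathcal K$ and $w\in K$ such that all $w_i\le0$ and $w$ maximizes the first coordinate on $K$. Choose $x$ with $K(x)$ at distance less than $\varepsilon/2$ from $K$. Then choose $u\in\operatorname{co}G(x)$ with $\|Tu-w\|_\infty<\varepsilon/2$. These satisfy (3.1). □

## 4. Minimax Theorems for Set-Valued Mappings

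For $F:X\times Y\rightrightarrows Z$, put

$$V(F)=\bigcap_{y\in Y}W(F(\cdot,y)).$$

For example, $v\in V(F)$ whenever for every $y$ there is $x_y$ with $F(x_y,y)\subset v-C$. Conditions of this type are used in [6].

We begin with a correct scalar statement to take the place of [9, Theorem 4.1]. It follows directly from the classical theorems; compare [11].

**Theorem 4.1.** *Let $Y$ be compact, and let $F$ be upper semicontinuous and above-$C$-concave-like on $Y$. Suppose that either $F$ is above-$C$-convex-like on $X$, or $X$ is compact and convex and $F$ is lower semicontinuous and above-naturally $C$-quasi-convex on $X$. Then*

$$\sup_{y\in Y}\inf_{x\in X}\sigma(F(x,y),\xi)=\inf_{x\in X}\sigma(F(x,Y),\xi)\quad\text{for all }\xi\in C^*. \tag{4.1}$$

*Consequently, $V(F)=W(F(\cdot,Y))$.*

*Proof.* Apply Theorem 2.4 to $h(x,y)=\sigma(F(x,y),\xi)$. In the first case, (a) of that theorem holds. In the second, the sublevel sets of $h(\cdot,y)$ are closed and convex, so (b) holds. □

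For $G:X\rightrightarrows Z$ and $\xi\in C^*$, define

$$\Gamma_{\xi,\varepsilon}(G)=\bigcup_{x\in X}\{z\in\operatorname{Max}G(x):\xi(z)\ge\sigma(G(x),\xi)-\varepsilon\},\qquad \Gamma_\xi(G)=\bigcap_{\varepsilon>0}\operatorname{cl}\Gamma_{\xi,\varepsilon}(G).$$

**Theorem 4.2.** *Let $G$ be admissible, and suppose that each $G(x)-C$ is convex. Then*

$$W(G)=\bigcap_{\xi\in C^*}\bigl(\Gamma_\xi(G)+C\bigr). \tag{4.2}$$

*If $X$ is compact and $G$ is continuous, then also*

$$W(G)=\bigcap_{\xi\in C^*}\Bigl(\bigcup_{x\in X}\operatorname{Max}_\xi G(x)+C\Bigr). \tag{4.3}$$

*Proof.* If $z$ lies in $\Gamma_\xi(G)$ or in some $\operatorname{Max}_\xi G(x)$, then $\xi(z)\ge\inf_x\sigma(G(x),\xi)$. Hence both right sides are contained in $W(G)$.

Conversely, let $v\in W(G)$ and $\xi\in C^*$. Fix a finite $\Xi\subset C^*$ and $\varepsilon>0$. Put $\zeta=\sum_{\eta\in\Xi}\eta$, let $M$ be the diameter of $\zeta(G(X))$, and choose $\theta\in(0,1]$ with $\theta(\varepsilon+M)\le\varepsilon$. Apply Lemma 3.5 to $\xi'=\xi+\theta\zeta$ and $\Xi$, with tolerance $\theta\varepsilon$. This gives $x$ and

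$$u\in\operatorname{co}G(x)\subset G(x)-C\subset\operatorname{Max}G(x)-C.$$

Choose $z\in\operatorname{Max}G(x)$ with $z-u\in C$. For $\eta\in\Xi$,

$$\theta\,\eta(z-u)\le\xi'(z-u)\le\theta\varepsilon,$$

so $\eta(z)\le\eta(v)+2\varepsilon$. For $a\in G(x)$ we have $\xi'(a)\le\xi'(u)+\theta\varepsilon\le\xi'(z)+\theta\varepsilon$. Hence $\xi(a)\le\xi(z)+\theta(M+\varepsilon)\le\xi(z)+\varepsilon$, that is, $z\in\Gamma_{\xi,\varepsilon}(G)$.

Thus the compact sets

$$\operatorname{cl}\Gamma_{\xi,\varepsilon}(G)\cap\{z:\eta(z)\le\eta(v)+2\varepsilon\text{ for all }\eta\in\Xi\}$$

are nonempty. They decrease as $\Xi$ increases and $\varepsilon$ decreases, so they have a common point. This point belongs to $\Gamma_\xi(G)\cap(v-C)$, which proves (4.2).

Finally, let $X$ be compact, $G$ continuous, and $z\in\Gamma_\xi(G)$. There are nets $x_\alpha$, $z_\alpha\in G(x_\alpha)$, and $\varepsilon_\alpha\to0$ with $z_\alpha\to z$ and $\xi(z_\alpha)\ge\sigma(G(x_\alpha),\xi)-\varepsilon_\alpha$. Passing to a subnet, we may assume that $x_\alpha\to x$. Then $z\in G(x)$, and lower semicontinuity gives $\sigma(G(x),\xi)\le\xi(z)$. So $z\in\operatorname{Max}_\xi G(x)$, and (4.3) follows. □

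Our first minimax equality requires no topology on $X$.

**Theorem 4.3.** *Let $X$ be a set and $Y$ a compact space. Let $F:X\times Y\rightrightarrows Z$ have relatively compact range. Suppose that $F$ is upper semicontinuous and above-$C$-concave-like on $Y$, and above-$C$-convex-like on $X$. Then*

$$V(F)=\bigcap_{\xi\in C^*}\bigl(\Gamma_\xi(F(\cdot,Y))+C\bigr)\subset\operatorname{cl}\Bigl(\bigcup_{x\in X}\operatorname{Max}F(x,Y)\Bigr)+C.$$

*Proof.* By Proposition 3.4, $G=F(\cdot,Y)$ satisfies (A), and each $G(x)-C$ is convex. Combine Theorem 4.1 with (4.2). □

The following is our main result. Its continuity assumptions are those of [9, Theorem 4.5].

**Theorem 4.4.** *Let $X$ and $Y$ be compact spaces. Let $F:X\times Y\rightrightarrows Z$ be upper semicontinuous on $X\times Y$ and lower semicontinuous on $X$. Assume that*

*(i) $F$ is above-$C$-concave-like on $Y$;*

*(ii) $F$ is above-$C$-convex-like on $X$, or $X$ is convex and $F$ is above-naturally $C$-quasi-convex on $X$.*

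*Then*

$$V(F)=\bigcap_{\xi\in C^*}\Bigl(\bigcup_{x\in X}\operatorname{Max}_\xi F(x,Y)+C\Bigr) \tag{4.4}$$

*and*

$$V(F)\subset\bigcup_{x\in X}\operatorname{Max}F(x,Y)+C\subset\operatorname{Min}B_F+C. \tag{4.5}$$

*In particular, suppose also that*

*(iii) $\operatorname{Max}A_F\subset V(F)$.*

*Then*

$$\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_w\bigcup_{x\in X}F(x,y)\subset\operatorname{Min}\bigcup_{x\in X}\operatorname{Max}_w\bigcup_{y\in Y}F(x,y)+C.$$

*Proof.* The mapping $G=F(\cdot,Y)$ is continuous and has compact range. By Proposition 3.4, it is admissible, and each $G(x)-C$ is convex. Theorem 4.1 and (4.3) give (4.4).

Apply Lemma 2.3(b) to $P=G(X)$, and use the resulting functional in (4.4). This gives the first inclusion in (4.5). By Lemma 2.3(a), $B_F$ is compact. Hence $\bigcup_x\operatorname{Max}G(x)\subset B_F\subset\operatorname{Min}B_F+C$ by Lemma 2.2, which gives the second. □

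**Corollary 4.5.** *Let $X,Y$ be compact, and let $f:X\times Y\to Z$ be continuous and satisfy (i) and (ii) of Theorem 4.4. Then (1.4) holds. Condition (1.1) is equivalent to*

$$\operatorname{Max}A_f\subset\bigcup_{x\in X}\operatorname{Max}_\xi f(x,Y)+C\quad\text{for every }\xi\in C^*,$$

*and it implies (1.3).*

*Proof.* Applying (4.3) to $x\mapsto\{f(x,y)\}$ gives $W(f(\cdot,y))=f(X,y)+C$. By Lemma 2.2, this set equals $\operatorname{Min}_wf(X,y)+C$. So $V(f)$ is the left side of (1.4), and (iii) is the same as (1.1). □

*Remark 4.6.* Theorem 4.9 of [9] states (1.3) for convex $X$ and $Y$, with different continuity assumptions. Besides (1.1), it assumes that for every continuous increasing $h$ and every $y$ there is $x_y$ with

$$\max h(F(x_y,y))\le\max_{y'}\min h(F(X,y')).$$

The case of linear $h$, together with (1.1), already implies our condition (iii). For $C$-concave mappings, the proof in [9] relies on the claim that Gerstewitz functions preserve concavity [9, Remark 3.15]. That claim fails: $y\mapsto(y,-y)$ is affine, while $\max\{y,-y\}$ is not quasi-concave. We do not treat the properly quasi-concave alternative of that theorem.

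In Examples 4.7–4.9, $C=\mathbb R^2_+$. The first shows that deleting the hull gives a strictly smaller set.

*Example 4.7.* Let $X=Y=[0,1]$ and $f(x,y)=(-xy,\,-(1-x)(1-y))$. Then $B_f=f(X\times Y)$. The point $(-\frac12,-\frac12)$ lies in $\operatorname{co}B_f$. It does not lie in $B_f+C$, because $x(1-x)y(1-y)\le\frac1{16}$.

Both sides of (1.4) equal $C$. For the two coordinate functionals, the sets $\bigcup_x\operatorname{Max}_\xi f(x,Y)$ are $\{0\}\times[-1,0]$ and $[-1,0]\times\{0\}$.

The next example shows that scalar minimax equalities, on which the proof in [9] rests, cannot by themselves yield (1.3).

*Example 4.8.* Let $X=\{1,2,3,4\}$, $Y=[0,1]$, and

$$f(1,y)=(-1,1),\quad f(2,y)=(1,-1),\quad f(3,y)=(y,y),\quad f(4,y)=(1-y,1-y).$$

The mapping is affine in $y$. For each $\xi\in C^*$, one of the first two rows of $\xi\circ f$ is pointwise the smallest. So every $\xi\circ f$ satisfies Fan's hypotheses. We have

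$$\operatorname{Max}A_f=\{(-1,1),(1,-1),(\tfrac12,\tfrac12)\},\qquad B_f=\{(-1,1),(1,-1),(1,1)\}.$$

Both (1.1) and (1.2) hold, but $(\frac12,\frac12)\notin B_f+C$. Thus the point $x'$ in Definition 3.1(a) cannot be allowed to depend on $\xi$.

*Example 4.9.* Condition (iii) cannot be omitted, even for biaffine mappings. Let $X=[0,1]$, $Y=[0,\frac12]$, and $f(x,y)=((x+1)y,\,x+y)$. Then

$$A_f=(\{0\}\times[0,1])\cup\{(y,y):y\in Y\},\qquad B_f=f(X,\tfrac12).$$

Thus $(0,1)\in\operatorname{Max}A_f$, whereas every point of $\operatorname{co}B_f+C$ has first coordinate at least $\frac12$.

*Example 4.10.* The closure in Theorem 4.3 is needed. Let $X=(0,1]$, $Y=[0,1]$, $C=\mathbb R_+$, and $f(x,y)=2xy-y^2$. Then $V(f)=[0,\infty)$ and $\bigcup_x\operatorname{Max}f(x,Y)=(0,1]$.

*Remark 4.11.* Equality (1.4) contains Brouwer's theorem, which explains the use of Theorem 2.5. Let $\psi:\Delta\to\Delta$ be polynomial, $X=Y=\Delta$, $C=\mathbb R^{n+1}_+$, and

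$$f(x,y)=\bigl(x-y,\ M|x|^2-|y-\psi(x)|^2\bigr).$$

For large $M$, this mapping is $C$-convex in $x$ and $C$-concave in $y$. Taking $x=y$ shows that $(0,M)$ belongs to the left side of (1.4). With $\xi$ the last coordinate, we obtain $x,y\in\Delta$ such that $y-x\in\mathbb R^n_+$ and $y=\psi(x)$. Hence $x=\psi(x)$. Continuous $\psi$ are handled by Bernstein approximation.

## 5. Saddle Points for Set-Valued Mappings

Saddle values are known to lie between *some* minimax value and *some* maximin value; see Tanaka [21]. We now find a saddle value below a *given* maximin value. The mapping is assumed to have convex values, but concavity in $y$ is replaced by the scalar equalities (4.1).

**Definition 5.1** (see [8]). A pair $(\bar x,\bar y)$ is a *weak $C$-saddle point* of $F$ if the set

$$F(\bar x,\bar y)\cap\operatorname{Max}_wF(\bar x,Y)\cap\operatorname{Min}_wF(X,\bar y)$$

is nonempty. Its elements are called *saddle values*, and $SV(F)$ denotes the set of all saddle values.

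The perturbation in the next proof is in the spirit of Mills's formula for the marginal value of a matrix game [22].

**Theorem 5.2.** *Let $X,Y$ be compact spaces. Let $F:X\times Y\rightrightarrows Z$ have convex values, be upper semicontinuous on $X\times Y$, and be lower semicontinuous and above-$C$-convex-like on $X$. Assume (4.1), which holds in particular if $F$ is above-$C$-concave-like on $Y$.*

*If $\bar y\in Y$ and $v\in V(F)\cap\operatorname{Min}_wF(X,\bar y)$, then there is a weak $C$-saddle point $(\bar x,\bar y)$ with a saddle value $z\in v-C$. If moreover $v\in\operatorname{Min}F(X,\bar y)$, then $z=v$.*

*Proof.* Put $G=F(\cdot,Y)$ and $H=F(\cdot,\bar y)$. Both are continuous and satisfy (A). We have $v\in W(H)$, and $v\in W(G)$ by (4.1).

The function $\eta\mapsto\inf_x\sigma(H(x),\eta)-\eta(v)$ is weak\* upper semicontinuous on $D$. It attains its maximum $\tau\le0$ at some $\xi\in D$. Then $v+\tau e\in W(H)$, and (4.3) gives $v+\tau e\in H(X)+C$. Since $v$ is weakly minimal in $H(X)$, we must have $\tau=0$. Therefore

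$$\sigma(G(x),\xi)\ge\sigma(H(x),\xi)\ge\xi(v)\quad\text{for all }x\in X. \tag{5.1}$$

For $t\in(0,1)$, put $G_t(x)=tG(x)+(1-t)H(x)$. The point $x'$ of Definition 3.1(a) serves $G$ and $H$ simultaneously, so $G_t$ satisfies (A). Also $\sigma(G_t(x),\eta)\le\sigma(G(x),\eta)$ for all $\eta\in C^*$, so $v\in W(G_t)$.

Let $\Xi\subset C^*$ be finite with $\xi\in\Xi$. Apply Lemma 3.5 to $G_t$ with tolerance $t^2$. Since $H$ has convex values, we obtain $x\in X$ and

$$u=tu'+(1-t)z,\qquad u'\in\operatorname{co}G(x),\quad z\in H(x),$$

such that $\eta(u)\le\eta(v)+t^2$ for $\eta\in\Xi$ and

$$t\,\sigma(G(x),\xi)+(1-t)\,\sigma(H(x),\xi)\le\xi(u)+t^2\le\xi(v)+2t^2.$$

By (5.1), it follows that $\sigma(G(x),\xi)\le\xi(v)+2t$ and $\xi(u)\ge\xi(v)-t^2$. Moreover, $|\eta(u-z)|\le tM$ for $\eta\in\Xi$, where $M$ is the largest diameter of the sets $\eta(G(X))$, $\eta\in\Xi$.

Taking $t$ small, we see that for every $\varepsilon>0$ some pair $(x,z)$ in the graph of $H$ satisfies

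$$\sigma(G(x),\xi)\le\xi(v)+\varepsilon,\qquad \xi(z)\ge\xi(v)-\varepsilon,\qquad \eta(z)\le\eta(v)+\varepsilon\quad(\eta\in\Xi).$$

These conditions define closed subsets of the compact graph of $H$, and the subsets have the finite intersection property. A common point $(\bar x,z)$ satisfies

$$z\in F(\bar x,\bar y)\cap(v-C),\qquad \sigma(G(\bar x),\xi)\le\xi(z).$$

Hence $z\in\operatorname{Max}_\xi G(\bar x)\subset\operatorname{Max}_wF(\bar x,Y)$. Since $z-\operatorname{int}C\subset v-\operatorname{int}C$, we also have $z\in\operatorname{Min}_wF(X,\bar y)$. If $v$ is minimal in $F(X,\bar y)$, then $z\in v-C$ forces $z=v$. □

The argument of [9] uses concavity in $y$ only to obtain the equalities (5.2) below. For convex-valued mappings, whenever these equalities do hold, the hull can be deleted under the original condition (1.1).

**Corollary 5.3.** *Let $X,Y$, and $F$ satisfy the compactness, continuity, and convexity assumptions in the first two sentences of Theorem 5.2. Suppose that (1.1) holds and that*

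$$\sup_{y\in Y}\min\xi(F(X,y))=\min_{x\in X}\max\xi(F(x,Y))\quad\text{for all }\xi\in C^*. \tag{5.2}$$

*Then*

$$\operatorname{Max}A_F\subset SV(F)+C\subset\operatorname{Min}B_F+C.$$

*In particular, this holds for every single-valued mapping that satisfies the hypotheses of [9, Theorem 4.5].*

*Proof.* The left side of (4.1) lies between the two sides of (5.2), so (4.1) holds. Let $v\in\operatorname{Max}A_F$. By (1.1), $\min\xi(F(X,y))\le\xi(v)$ for all $y$ and all $\xi\in C^*$. Hence (5.2) gives $v\in V(F)$. Since $v\in\operatorname{Min}_wF(X,\bar y)$ for some $\bar y$, Theorem 5.2 gives $v\in SV(F)+C$.

The second inclusion follows from $SV(F)\subset B_F$ and Lemmas 2.2 and 2.3(a). For a single-valued concave-like mapping, (5.2) is Theorem 4.1. □
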